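\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\eps}{\epsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Likelihood Ratio Inference for the Break in a\\ Broken Plane Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual asymptotic theory for two intersecting regression planes presupposes a break of fixed size. It cannot decide whether a break exists, or locate a weak one. We solve both problems in every fixed dimension $d$, for every design whose density is comparable to a log-concave one. With normal errors and no break, the likelihood ratio statistic behaves like the maximum of $2V_n$ independent $\chi^2_{d+1}$ variables, where $V_n$ is a solid angle computed from the design. This angle has the order of the number of design points that fall outside the convex hull of their predecessors, and it determines the sharp detection boundary. We then give a closed form confidence region for the break hyperplane. Its coverage converges to the nominal level uniformly over all break sizes, including zero, and over all positions that leave a diverging number of points on each side. After trimming, the test and the region remain valid for errors with three moments.
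\end{abstract}

\section{Introduction}
Consider independent observations from the \textit{broken plane} model
\begin{equation}\label{eq:model}
Y_i=a^\top Z_i+b\,(w_0^\top Z_i)_++\eps_i,\qquad Z_i=(1,X_i),\qquad i=1,\ldots,n,
\end{equation}
where $X_i\in\R^d$, and $a,w_0\in\R^{d+1}$ and $b\in\R$ are unknown. Every continuous function with two affine pieces has this form. The pieces meet above the hyperplane $\{x:w_0^\top(1,x)=0\}$, which we call the \textit{break}.

\citet{HBS} fit this model by smoothed least squares. They obtain asymptotic normality for a fixed break, and for $d=1$ they compare their intervals with the method of \citet{SZ}, which does not need the break to be strong. They also write down the two dimensional form of the latter model, but no corresponding inference is available there. Two questions remain: is there a break, and where can it lie if the evidence for it is moderate? The answers depend on the edge of the design, as two consequences of our results show.

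\begin{example}\label{ex:rates}
Let $T_n$ be the standardized decrease in the residual sum of squares when a break is allowed. Suppose that $b=0$, $d\ge2$ and the errors are normal. Then, up to a factor $1+o_P(1)$,
$$T_n=\begin{cases}2d\log\log n&\text{if $X$ is uniform on a polytope},\\ (d+1)\log\log n&\text{if $X$ is normal},\\ 2\frac{d-1}{d+1}\log n&\text{if $X$ is uniform on a ball}.\end{cases}$$
\end{example}

\begin{example}\label{ex:wilks}
The textbook confidence region for the break compares the profile likelihood ratio with a $\chi^2_d$ quantile. If $w_0$ is fixed and $b=O(n^{-1/2})$, its coverage tends to zero.
\end{example}

Our contributions are the following.
\begin{enumerate}
\item We find the null limit law of $T_n$. One formula covers all log-concave designs, including uniform designs on arbitrary convex bodies, and all densities within constant factors of these. No smoothness of the support, trimming, or bound on the parameters is needed. The same law gives a lack of fit test for a fitted model with any number of pieces.
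\item We identify the centering of $T_n$ with a count of convex hull records, and prove that the test attains the sharp detection boundary for each such design.
\item We find a statistic that is asymptotically pivotal whatever the size of the break. It gives a simple rule. If $\hat p$ is the $p$-value of the test, use the $\chi^2_d$ region at level $(1-\alpha)/(1-\hat p)$ in place of $1-\alpha$. The coverage then tends to $1-\alpha$ uniformly.
\end{enumerate}

The irregular behavior of the likelihood ratio for a broken line was studied by \citet{Hinkley} and \citet{Feder}. \citet{KSZ} and \citet{SZ} developed conditional confidence regions for $d=1$, using the tube method of \citet{Hotelling} and \citet{Weyl}. Our $V_n$ is the leading coefficient of that method, and our pivot comes from their idea of conditioning on the fitted break size. Tube approximations \citep{Sun} describe the far tail for a fixed smooth manifold. Here the manifold is random and singular, it grows with $n$, and we need the whole distribution. For $d=1$, limits in the manner of \citet{DE} are known for the onset of a linear trend \citep{Jar}, as is the $\log\log n$ estimation rate \citep{SHH}. Extreme value limits in several dimensions are available for scans over boxes \citep{Kab} and for locally stationary fields on rescaled manifolds \citep{QP}. \citet{Fuk} bounds the order of the likelihood ratio for neural networks.

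Another approach restricts the unidentified parameter to a compact set of nondegenerate values, which leads to suprema of design dependent processes \citep{Davies,AC,Hansen}. Recent work on several planes \citep{GPGR,KL} concerns estimation when the pieces are separated. We know of no earlier null limit for the unrestricted statistic when $d\ge2$, and the closed form pivot appears to be new even for $d=1$. Our decomposition of the set of halfspaces adapts the cap coverings of \citet{BL}.

Section~\ref{sec:angle} defines the solid angle and Section~\ref{sec:proc} describes the procedure. Section~\ref{sec:results} states the results, which are proved in the appendix.

\section{The solid angle of the model}\label{sec:angle}
Write $p=d+1$, $z=(1,x)$ and $\bX=(X_1,\ldots,X_n)$. For $w\in\R^p$ and $A\subset\R^d$ let
$$H_w=\{x:w^\top z>0\},\qquad h_w=\big((w^\top Z_i)_+\big)_{i=1}^n,\qquad G(A)=\sum_{i=1}^nZ_iZ_i^\top\I(X_i\in A).$$
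We define
\begin{equation}\label{eq:V}
V_n=\int_{S^d}\frac{\{\det G(H_w)\}^{1/2}}{\{w^\top G(H_w)w\}^{p/2}}\,dw,
\end{equation}
where $dw$ is the uniform probability on the unit sphere of $\R^p$. The integrand is zero if $G(H_w)$ is singular. For a cone $K\subset\R^p$, let $V(K)$ be the same integral over $K\cap S^d$.

The \textit{solid angle} of a cone in a $p$-dimensional space is the fraction of the unit sphere that it occupies. The hyperplanes $\{w:w^\top Z_i=0\}$ cut $\R^p$ into convex cones $K$, on each of which $w\mapsto h_w$ is linear and $G=G(H_w)$ is constant. The image of $K$ is isometric to $G^{1/2}K$, and a change of variables shows that its solid angle is $V(K)$. Thus $V_n$ is the total solid angle of $\{h_w\}\subset\R^n$. In particular, it is invariant under affine transformations of the covariates.

\section{The procedure}\label{sec:proc}
Let $\RSS_0$ be the residual sum of squares of the affine fit, and let $\RSS(w)$ be the one obtained after adding the regressor $h_w$. Put $\RSS_1=\inf_w\RSS(w)$, $\hat\sigma^2=\RSS_1/n$ and
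$$T_n=\frac{\RSS_0-\RSS_1}{\hat\sigma^2},\qquad D_n(w)=\frac{\RSS(w)-\RSS_1}{\hat\sigma^2}.$$
These are increasing functions of the normal likelihood ratios for the hypotheses of no break and of a break at $w$. Let $F_k=1-\bar F_k$ be the $\chi^2_k$ distribution function, and set
$$\Psi_n(t)=\exp\{-2V_n\bar F_{d+1}(t)\}.$$

\begin{algorithm}[h]
\caption{\texttt{Test and confidence region for the break}}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{data $\{(X_i,Y_i)\}_{i=1}^n$, level $\alpha\in(0,1)$}
\Output{$p$-value $\hat p$, confidence region $\mathcal C_n$}
Compute $T_n$ by least squares and $V_n$ from \eqref{eq:V}\;
Set $\hat p:=1-\Psi_n(T_n)$, and declare a break if $\hat p<\alpha$\;
Set $\mathcal C_n:=\{w:F_d(D_n(w))\le(1-\alpha)/(1-\hat p)\}$\;
\end{algorithm}

For a very strong break, $\mathcal C_n$ is the usual $\chi^2_d$ region. The threshold increases with $\hat p$, and $\mathcal C_n$ contains every hyperplane once $\hat p\ge\alpha$. The minimum $\RSS_1$ must be global. It can be found by solving two quadratic programs on each of the $O(n^d)$ cones of Section~\ref{sec:angle}.

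\section{Statistical properties: limit law, optimality and uniform coverage}\label{sec:results}
The dimension $d\ge1$ is fixed throughout.

\begin{assumption}[Design]\label{as:design}
The $X_i$ are i.i.d.\ with law $P$. There are a probability measure $\nu$ with a log-concave density on $\R^d$ and a constant $\kappa\ge1$ such that $\kappa^{-1}\nu\le P\le\kappa\nu$.
\end{assumption}

\begin{assumption}[Errors]\label{as:err}
The $\eps_i$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $\bX$.
\end{assumption}

The procedure uses none of $\nu$, $\kappa$ and $\sigma$.

\subsection{The case of no break}
\begin{theorem}\label{thm:null}
Let Assumptions~\ref{as:design} and~\ref{as:err} hold and let $b=0$.
\begin{enumerate}
\item We have $\sup_t|\P(T_n\le t\mid\bX)-\Psi_n(t)|\to0$ in probability. Hence $\hat p$ is asymptotically uniform, and for every $x\in\R$,
$$\P\Big(T_n-2\log V_n-(d-1)\log\log V_n+2\log\Gamma\big(\tfrac{d+1}2\big)\le x\Big)\to\exp(-2e^{-x/2}).$$
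\item The same holds if each $Y_i$ is replaced by $Y_i+\Delta_i$, where the $\Delta_i$ may depend on all the data and $\max_i|\Delta_i|/|Z_i|=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Part 2 covers the residuals of any correctly specified difference of maxima of affine functions whose parameters are estimated at rate $\sqrt n$. Applied to these residuals, the procedure tests for one further break.

To describe $V_n$, let
$$R_n=\sum_{i=1}^n\P\big(X_i\notin\mathrm{conv}\{X_1,\ldots,X_{i-1}\}\big).$$
A record of the first coordinate is counted in this sum, so $\log n\le R_n\le n$.

\begin{theorem}\label{thm:records}
Under Assumption~\ref{as:design}, $\log V_n=\log R_n+O_P(1)$.
\end{theorem}

By exchangeability, the $i$th term of $R_n$ is the expected number of vertices of the hull of $i$ points, divided by $i$. For the designs of Example~\ref{ex:rates} this number has order $(\log i)^{d-1}$, $(\log i)^{(d-1)/2}$ and $i^{(d-1)/(d+1)}$, respectively \citep{BL,Raynaud}. So $R_n$ has order $(\log n)^d$, $(\log n)^{(d+1)/2}$ and $n^{(d-1)/(d+1)}$, which gives the rates stated there.

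\subsection{Breaks of arbitrary size}
Let $\Pi$ be the orthogonal projection of $\R^n$ that removes the affine fit. The strength of the break is $\lambda=b\|\Pi h_{w_0}\|/\sigma$. In the next theorem, rejection probabilities are conditional on $\bX$.

\begin{theorem}\label{thm:detect}
Let Assumptions~\ref{as:design} and~\ref{as:err} hold.
\begin{enumerate}
\item If $\theta>2$, the minimal power of our test over broken planes with $\lambda^2\ge\theta\log R_n$ tends to one in probability.
\item If $0<\theta<2$, every test of level $\alpha$ has minimal power at most $\alpha+o_P(1)$ over broken planes with $\lambda^2=\theta\log R_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conf}
Let Assumptions~\ref{as:design} and~\ref{as:err} hold, and let $k_n\to\infty$ arbitrarily slowly. Let $\Theta_n$ consist of all $(a,b,w_0,\sigma)$ with $n\min\{P(H_{w_0}),P(H_{-w_0})\}\ge k_n$. Along every sequence of parameters in $\Theta_n$,
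$$F_d(D_n(w_0))\,\Psi_n(T_n)\stackrel d\to\mathrm{Uniform}(0,1).$$
Consequently $\sup_{\Theta_n}|\P(w_0\in\mathcal C_n)-(1-\alpha)|\to0$.
\end{theorem}

\subsection{Errors that are not normal}
Without trimming, a restriction on the error tails is unavoidable. A hyperplane can isolate any vertex of the convex hull, so $\hat\sigma^2T_n$ is at least the largest squared affine residual at a vertex. Trimming removes this effect.

\begin{theorem}\label{thm:trim}
Let Assumption~\ref{as:design} hold. Let the $\eps_i/\sigma$ be i.i.d.\ and independent of $\bX$, with a fixed law having mean zero, variance one and a finite third absolute moment. Fix $\beta\in(2/3,1)$. In the definitions of $\RSS_1$, $V_n$ and $\mathcal C_n$, admit only those $w$ with at least $n^\beta$ design points on each side. Then Theorem~\ref{thm:null} holds, and so does Theorem~\ref{thm:conf} with $k_n=2n^\beta$.
\end{theorem}

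These are limit theorems, and we claim no rate. As is usual for extreme value limits, the convergence should be expected to be slow.

\appendix
\section{Proofs of Section~\ref{sec:results}}
We take $\sigma=1$. Positive constants $c,C$ depend only on $d$ and $\kappa$, unless indicated otherwise, and may change between occurrences. The Euclidean norm is $|\cdot|$ on $\R^d$ and $\R^p$, and $\|\cdot\|$ on $\R^n$.

\subsection{Halfspaces under a log-concave law}
A log-concave density $q$ on $\R^d$ that is isotropic (mean zero, identity covariance) satisfies
\begin{equation}\label{eq:iso}
q(x)\le Ce^{-c|x|}\quad\text{for all }x,\qquad q(x)\ge c\quad\text{for }|x|\le c;
\end{equation}
see \citet{LV} and \citet{Fresen}.

Let $t(w)=\nu(H_w)$. Almost surely $h_w=0$ whenever $t(w)=0$, so we ignore such $w$. Put $\nu_w=\nu(\cdot\mid H_w)$ and $|v|_w^2=\int(v^\top z)^2d\nu_w$. By \textit{$w$-coordinates} we mean affine coordinates in which $\nu_w$ is isotropic. In them $|v|_w=|v|$.

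\begin{lemma}\label{lem:local}
There is $\delta=\delta(d)\in(0,1/2)$ with the following properties. Let $|w|_w=1$, and in $w$-coordinates put $I_w=\{w^\top z>\delta|z|\}$ and $U_w=\{w^\top z>-\delta|z|\}$. On $U_w$, the density of $\nu/t(w)$ is at most $Ce^{-c|x|}$. For unit vectors $v$ and $s>0$,
\begin{equation}\label{eq:slab}
\int_{U_w}|z|^2\,\I(|v^\top z|\le s|z|)\,d\nu\le Cs\,t(w).
\end{equation}
If $|v-w|\le\delta$, then $I_w\subset H_v\subset U_w$. For each of these three sets, its mass and the eigenvalues of $\int zz^\top d\nu$ over it lie in $[t(w)/2,3t(w)/2]$. In particular, $|\cdot|_v$ and $|\cdot|_w$ agree within a factor two.
\end{lemma}
\begin{proof}
Let $q$ be the density of $\nu/t(w)$. It satisfies \eqref{eq:iso} on $H_w$. Under $\nu_w$, the variable $w^\top z$ is positive, with second moment one and bounded fourth moment. By H\"older's inequality its mean $r=w^\top(1,0)$ is at least $c$. For $x\notin H_w$ put $s=r/\{2(r+|w^\top z|)\}$. Then $sx\in H_w$, so $q(0)^{1-s}q(x)^s\le q(sx)\le Ce^{-cs|x|}$. Therefore $q(x)\le C\exp(C|w^\top z|-c|x|)$, which gives the density bound for small $\delta$.

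The image of $|z|^2e^{-c|x|}dx$ under $x\mapsto z/|z|$ has the bounded density $|z|^{p+2}e^{-c|x|}$ on the sphere. This proves \eqref{eq:slab}. Finally, decrease $\delta$ until $\int_{U_w\setminus I_w}|z|^2d\nu\le t(w)/2$.
\end{proof}

Taking $s=c\rho$ in \eqref{eq:slab} shows that, in $w$-coordinates,
\begin{equation}\label{eq:ball}
\nu_w(A)\ge\rho\quad\Longrightarrow\quad\int_Azz^\top d\nu_w\succeq c\rho^3\,\Id.
\end{equation}
For a probability measure $\nu'$, let $W(\nu',\rho)$ be the union of all $H_v$ with $\nu'(H_v)\le\rho$.

\begin{lemma}\label{lem:wet}
If $\nu'$ has a log-concave density, then $\nu'(W(\nu',\rho))\le C\rho^c$.
\end{lemma}
\begin{proof}
Assume the density $q$ is isotropic. For small $s$, the convex set $A=\{q\ge s^2\}$ contains the ball $B$ of radius $c$ about zero, and $\nu'(A^c)\le s\int\sqrt q\le Cs$. By log-concavity,
$$\nu'((1-s)A)\ge(1-s)^d\,\{q(0)/\sup q\}^s\,\nu'(A)\ge1-Cs.$$
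If $x\in(1-s)A$, then $x+sB\subset A$, so every halfspace containing $x$ has mass at least $cs^{d+2}$. Take $s=C\rho^{1/(d+2)}$.
\end{proof}

Choose a maximal family $(w_j)$ such that $|w_j|_{w_j}=1$ and
$$\max\{|w_i-w_j|_{w_i},|w_i-w_j|_{w_j}\}>\delta/(2\sqrt d)\qquad(i\ne j).$$
In $w_j$-coordinates, take a $d$-dimensional cube centered at $w_j$, orthogonal to $w_j$, with circumradius $\delta$. Let $K_j$ be the cone it spans. By maximality, these cones cover $\{t>0\}$. We write $t_j,I_j,U_j$ for $t(w_j),I_{w_j},U_{w_j}$, and use $w_j$-coordinates when working in $K_j$. For $v\in K_j$, the set $H_v$ is covered by the $2^d$ sets $H_{\bar v}$, where $\bar v$ runs over the vertices of the cube. Put
$$m_j=nt_j,\qquad N(s)=\#\{j:t_j\ge s\},\qquad N_n=\sum_j\min(1,m_j).$$
We call $K_j$ \textit{$\rho$-close} to $v$ if $\nu(H_v\cap H_{v'})\ge\rho\max\{t(v),t(v')\}$ for some $v'\in K_j$.

\begin{lemma}\label{lem:count}
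\begin{enumerate}
\item At most $C\rho^{-C}$ cones are $\rho$-close to a given $v$. In particular $N(s)\le Cs^{-C}$, and each cone meets at most $C$ others.
\item For $s\le1/4$, we have $\sum_{t_j\le s}t_j\le CsN(s)$. Hence $N_n\le CL\,N(L/n)$ for $1\le L\le n/4$.
\item We have $cN_n\le R_n\le CN_n$ for $n\ge4$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $v'$ as in the definition, \eqref{eq:ball} gives $|\cdot|_{v'}^2\ge c\rho^4|\cdot|_v^2$, and the same with $v$ and $v'$ exchanged. So, in the norm $|\cdot|_v$, the relevant $w_j$ are $c\rho^2$-separated and lie in a ball of radius $C\rho^{-2}$. Comparing volumes bounds their number. For the two consequences take $v=(1,0)$, and then $v=w_i$ with $\rho=1/3$.

2. Let $\omega(s)=\nu(W(\nu,s))$ and $N^*(s)=\#\{j:s/2<t_j\le s\}$. For each $j$ counted here, consider $H_{w_j}\setminus W(\nu_{w_j},\rho_1)$. For a small constant $\rho_1$, this subset of $W(\nu,s)$ has mass at least $s/4$, by Lemma~\ref{lem:wet}. If the sets for $i$ and $j$ meet, then $K_i$ is $\rho_1/2$-close to $w_j$. The sets thus have bounded overlap, and
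\begin{equation}\label{eq:pack}
sN^*(s)\le C\omega(s).
\end{equation}
Now let $x\in H_v$ with $t(v)\le\tau\le s$. Enlarge $H_v$ by translation to mass $2s$. The new parameter lies in some $K_j$ with $s\le t_j\le4s$. Hence $x\in H_{\bar v}\cap W(\nu_{\bar v},2\tau/s)$ for a vertex $\bar v$ of $K_j$. Lemma~\ref{lem:wet} gives $\omega(\tau)\le C(\tau/s)^csN(s)$. Apply \eqref{eq:pack} at $\tau=2^{-l}s$ and sum over $l\ge0$.

3. If $X_i$ is outside the hull of its predecessors, some $H_v$ contains $X_i$ and none of them. Then, for some $j$, we have $X_i\in U_j$ and no predecessor lies in $I_j$. So $R_n\le\sum_j\sum_{i\le n}Ct_j(1-ct_j)^{i-1}\le CN_n$.

Conversely, given $X_i\in W(\nu,1/(2\kappa i))$, the point $X_i$ is outside that hull with probability at least $1/2$. Grouping the indices $i$ dyadically and using \eqref{eq:pack}, we get
$$R_n\ge c\sum_{1\le2^l\le n}N^*\big(2^{-l}/(2\kappa)\big)\ge cN(1/n)-C.$$
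Now use part 2 and $R_n\ge1$.
\end{proof}

We also need a concentration bound. If $m_j\ge1$, $A\subset U_j$ and $|f(z)|\le|z|^4$, then
\begin{equation}\label{eq:conc}
\P\Big(\Big|\sum_if(Z_i)\I(X_i\in A)-n\int_Af\,dP\Big|>m_j^{3/4}\Big)\le C\exp(-cm_j^{1/20}).
\end{equation}
To see this, use Lemma~\ref{lem:local} to truncate at $|z|=m_j^{1/20}$, and apply Bernstein's inequality with total variance at most $Cm_j$.

\subsection{Gaussian maxima over small cubes}
Let $\psi_v=h_v/\|h_v\|$, with $\psi_v=0$ if $h_v=0$, and put $\pi_u(K)=\P(\sup_{v\in K}\psi_v^\top\eps>u\mid\bX)$.

\begin{lemma}\label{lem:cone}
Let $\xi$ be standard normal in $\R^p$, and let $K$ be a convex cone with solid angle $\alpha(K)$. As $u\to\infty$, uniformly in $K$,
$$\P\Big(\sup_{v\in K\cap S^d}v^\top\xi>u\Big)=\{\alpha(K)+o(1)\}\bar F_p(u^2).$$
The same holds for the supremum over an $o(1/u)$-dense subset of $K\cap S^d$.
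\end{lemma}
\begin{proof}
Given $|\xi|>u$, the event says that the direction of $\xi$ is within the angle $\vartheta=\arccos(u/|\xi|)$ of the index set. The direction is uniform and independent of $\vartheta$, and $u^2\vartheta^2$ converges to an exponential law. By Steiner's formula, the $\vartheta$-neighborhood of $K\cap S^d$ has measure at most $\alpha(K)+C\vartheta$. The $\vartheta$-neighborhood of the dense subset contains $K\cap S^d$ with probability tending to one.
\end{proof}

Fix a small $\eta$ with $1/\eta$ an integer. Divide the cube of each $K_j$ into $\eta^{-d}$ congruent cubes $Q$, which we also identify with the cones they span. Set
$$G_Q^-=m_j^{-1}G\Big(\bigcap_{v\in Q}H_v\Big),\qquad G_Q^+=m_j^{-1}G\Big(\bigcup_{v\in Q}H_v\Big).$$
Lemma~\ref{lem:local} gives $c\,\Id\preceq\E G_Q^\pm\preceq C\,\Id$ and $\E\tr(G_Q^+-G_Q^-)\le C\eta$. We call $Q$ \textit{regular} if
$$\eta^{1/8}\Id\preceq G_Q^-\preceq G_Q^+\preceq\eta^{-1/8}\Id\qquad\text{and}\qquad\tr(G_Q^+-G_Q^-)\le\eta^{1/2}.$$
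Let $Q^\circ$ be $Q$ shrunk about its center by the factor $1-\eta$, and let $Q^u$ be a grid of mesh $u^{-2}$ in $Q^\circ$. Put $\gamma=\eta^{3/8}$.

\begin{lemma}\label{lem:cube}
For fixed $\eta$ and uniformly over regular cubes, $V(Q)\le C$, and both $\pi_u(Q)$ and $\pi_u(Q^u)$ equal
$$\{(1+O(\gamma))V(Q)+o(1)\}\bar F_p(u^2)\qquad(u\to\infty).$$
Moreover, $\psi_v^\top\psi_{v'}\le1-c_\eta$ if $v\in Q^\circ$ and $v'$ lies outside the cone $Q$.
\end{lemma}
\begin{proof}
Let $B=(G_Q^-)^{1/2}$. For $v,v'$ in the cone $Q$, including $v'=0$,
\begin{equation}\label{eq:bilip}
|B(v-v')|^2\le\|h_v-h_{v'}\|^2/m_j\le(1+\gamma)|B(v-v')|^2.
\end{equation}
The cone $BQ$ has angular diameter $O(\gamma)$. The sine of an acute angle is the relative distance from one vector to the ray of the other. So the angle between $h_v$ and $h_{v'}$ is $1+O(\gamma)$ times the angle between $Bv$ and $Bv'$.

After a rotation, $BQ$ is the cone over $\{1\}\times A$, where $A\subset\R^d$ is convex, contains zero and has diameter $O(\gamma)$. Dilating $A$ by $1+C\gamma$ makes all angles at least as large as the corresponding angles between the $h_v$. Dilating it by $1-C\gamma$ makes them at most as large. By Slepian's inequality, the exceedance probabilities of the two dilated cones bracket $\pi_u(Q)$. Their solid angles are $(1+O(\gamma))V(Q)$, by \eqref{eq:V} and $G_Q^+\preceq(1+\gamma)G_Q^-$. Now apply Lemma~\ref{lem:cone}. The same argument applies to $Q^u$, since the integrand of \eqref{eq:V} varies by a factor $1+O(\gamma)$ over $Q$.

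For the last claim, let $s>0$. Each coordinate of $|h_y-h_v|$ is nondecreasing as $y$ moves along the segment from $v$ to $sv'$. The cone $Q$ contains the ball of radius $c\eta^2$ about $v$, and the segment leaves this ball. Hence \eqref{eq:bilip} gives $\|h_{sv'}-h_v\|\ge c\eta^{3}\|h_v\|$ for all $s>0$.
\end{proof}

\begin{lemma}\label{lem:ui}
For each cube $Q$ of $K_j$ and each event $\mathcal A$,
\begin{gather*}
\E V(Q)\le C\eta^d\min(1,m_j^2),\qquad\E[V(Q)\I(\mathcal A)]\le C\eta^d\,\P(\mathcal A)^c,\\
\E[V(Q)\I(Q\text{ is not regular})]\le C\eta^{d+c}.
\end{gather*}
\end{lemma}
\begin{proof}
Put $G_v=G(H_v)/m_j$ and $J(v)=(\det G_v)^{1/2}(v^\top G_vv)^{-p/2}$. By homogeneity, $V(Q)$ is a constant times the Lebesgue integral of $J$ over the cube $Q$. Fix $v\in Q$, and let $k$ be the number of design points in $H_v$. Then $J(v)=0$ unless $k\ge p\ge2$, an event of probability at most $Cm_j^2$.

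Given $k\ge p$, let $A_1$ and $A_2$ be the averages of $(v^\top Z_i)^2$ and $|Z_i|^2$ over these points. Since $\det G_v\le(v^\top G_vv)(\tr G_v)^d$, we have $J(v)\le(A_2/A_1)^{d/2}$. All moments of $A_2$ are bounded. For $k=p$, \eqref{eq:slab} gives $\P(A_1\le s\mid k)\le Cs^{p/2}$. For larger $k$, the variable $A_1$ is the mean of the averages over all $p$-subsets. By Jensen's inequality, $\E[A_1^{-r}\mid k]$ is therefore bounded uniformly in $k$ for each $0<r<p/2$. As $d<p$, H\"older's inequality gives $\E[J(v)^{1+c}\mid k]\le C$. The first two claims follow.

For the third, let $s=\eta^{1/(32p)}$. Each of the events
$$\tr G_Q^+>1/s,\qquad\tr(G_Q^+-G_Q^-)>\eta^{1/2},\qquad\{k\ge p,\ v^\top G_vv<s\}$$
has probability at most $C\eta^c$. The first two are bounded by Markov's inequality. The last requires $A_1<\sqrt s$ or $p\le k<\sqrt s\,m_j$. The latter case forces $m_j>s^{-1/2}$, and has probability at most $C/m_j$ by Chebyshev's inequality. Outside the three events, if $k\ge p$ and $Q$ is not regular, then $G_v$ has an eigenvalue below $2\eta^{1/8}$. In that case $J(v)\le2\eta^{1/16}s^{-p}=2\eta^{1/32}$.
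\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:records}]
Lemma~\ref{lem:ui} gives $\E V_n\le CN_n$. If $m_j\ge L$, then with probability at least $1-C/L$ we have $G(I_j)\succeq cm_j\Id$ and $G(U_j)\preceq Cm_j\Id$, and hence $V(K_j)\ge c$. By Markov's inequality, this holds for at least half of these $j$ with probability at least $1-C/L$. The cones have bounded overlap, so on that event $V_n\ge cN(L/n)\ge cN_n/L$. Thus $\log(V_n/N_n)=O_P(1)$, and part 3 of Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{The null limit law}
We first treat $M_n=\sup_v|\psi_v^\top\eps|$, which omits the affine fit.

\begin{theorem}\label{thm:max}
We have $\sup_{u\ge0}|\P(M_n\le u\mid\bX)-\Psi_n(u^2)|\to0$ in probability.
\end{theorem}
\begin{proof}
Fix $y>0$ and define $u=u_n$ by $\bar F:=\bar F_p(u^2)=y/N_n$. By monotonicity and $\log(V_n/N_n)=O_P(1)$, it suffices to prove convergence at each such level. Constants in this proof may depend on $y$. We write $r_n$ for nonnegative functions of $\bX$ with $\limsup_n\E r_n\le C\eta^c$, and let $\eta\to0$ at the end.

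The sets $B_j=K_j\setminus\bigcup_{i<j}K_i$ partition $\{t>0\}$. Call a cube of $K_j$ \textit{active} if it meets $B_j$, and \textit{inner} if it is contained in $B_j$. An active cube that is not inner meets the boundary of one of at most $C$ convex sets. There are at most $C\eta^{1-d}$ such cubes in $K_j$. By Lemma~\ref{lem:ui}, the sums of $V(Q)$ over the active cubes and over the inner cubes are both within $r_nN_n$ of $V_n$.

\textbf{Lower bound.} Keep each regular active cube as one piece. Cut every other active cube of $K_j$ into at most $Cn_j^d$ convex cones on which $v\mapsto h_v$ is linear, where $n_j$ is the number of design points in $U_j$. Cones $K_j$ with $n_j=0$ are discarded. By \eqref{eq:conc}, a cube of $K_j$ fails to be regular with probability at most $C_\eta\exp(-cm_j^{1/20})$. So the expected number of pieces in $K_j$ is at most $C_\eta\min(1,m_j)$. By Lemmas~\ref{lem:cone} and~\ref{lem:cube}, each piece $K$ satisfies
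\begin{equation}\label{eq:piece}
\pi_u(K)\le\{(1+C\gamma)V(K)+o(1)\}\bar F\le C\bar F.
\end{equation}
The events $\{\sup_K|\psi_v^\top\eps|\le u\}$ are symmetric and convex in $\eps$. By the Gaussian correlation inequality \citep{Royen}, the probability of their intersection is at least the product of their probabilities. Hence
$$\P(M_n\le u\mid\bX)\ge\prod_K\{1-2\pi_u(K)\}\ge\exp(-2V_n\bar F-r_n).$$

\textbf{Upper bound.} Let $\rho=N_n^{-\varsigma}$ for a small $\varsigma>0$. Let $O_j$ be the union of the sets $H_{\bar v}\cap W(\nu_{\bar v},\rho)$ over the vertices of $K_j$. By Lemma~\ref{lem:wet} and the Cauchy--Schwarz inequality, $\E\tr G(O_j)\le C\rho^{2c_1}m_j$ for some $c_1>0$. Call a cube of $K_j$ \textit{selected} if it is inner and regular, $m_j\ge\eta$, and $\tr G(O_j)\le\rho^{c_1}m_j$. There are at most $C_\eta N_n$ selected cubes. Lemma~\ref{lem:ui} and the inequality $\min(\eta^c,m^2)\le\eta^{c/2}\min(1,m)$ give
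\begin{equation}\label{eq:sel}
\sum_{Q\text{ selected}}V(Q)\ge V_n-r_nN_n.
\end{equation}

Take $v\in K_j$ and $v'\in K_{j'}$ in selected cubes, with $t_{j'}\le t_j$. Unless $K_{j'}$ is $\rho/3$-close to a vertex of $K_j$, we have $H_v\cap H_{v'}\subset O_j$. Then $\psi_v^\top\psi_{v'}$ is at most the norm of the restriction of $\psi_v$ to $O_j$. By Lemma~\ref{lem:count}, therefore,
\begin{equation}\label{eq:far}
0\le\psi_v^\top\psi_{v'}\le C_\eta\rho^{c_1/2}\quad\text{for all but $C_\eta N_n\rho^{-C}$ pairs of selected cubes.}
\end{equation}
For the remaining pairs of distinct cubes, Lemma~\ref{lem:cube} bounds the correlations between the grids by $1-c_\eta$.

Consider the variables $\pm\psi_v^\top\eps$ for $v\in Q^u$ and $Q$ selected, grouped by cube and sign. Compare them with a Gaussian vector having the same groups, made independent. By the normal comparison inequality \citep[Theorem~2.1]{LS}, the probability that all variables are at most $u$ exceeds its independent counterpart by at most $\sum r\exp\{-u^2/(1+r)\}$. The sum runs over the positive correlations $r$ between different groups. Since $e^{-u^2/2}\le y/N_n$ and $u^2=O(\log N_n)$, it is at most
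$$C_\eta u^{4d}\big(N_n^{1+C\varsigma-2/(2-c_\eta)}+N_n^{-c\varsigma}\big).$$
This tends to zero if $\varsigma$ is small enough for the given $\eta$. Lemma~\ref{lem:cube} and \eqref{eq:sel} now give
$$\P(M_n\le u\mid\bX)\le\prod_{Q\text{ selected}}\{1-\pi_u(Q^u)\}^2+o(1)\le\exp(-2V_n\bar F+r_n)+o(1).\qedhere$$
\end{proof}

Put $\ell=\log N_n$. Then $\ell\to\infty$, $\ell\le\log n+C$ and $M_n^2=(2+o_P(1))\ell$. Cutting all cubes of $K_j$ into pieces as in \eqref{eq:piece}, with one fixed $\eta$, also gives $\E\pi_u(K_j)\le C\bar F_p(u^2)$ for all large $u$. Hence
\begin{equation}\label{eq:few}
\sup|\psi_v^\top\eps|=O_P(\sqrt{\log\ell})\quad\text{over any deterministic family of $\ell^{O(1)}$ cones $K_j$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $\varphi_w=\Pi h_w/\|\Pi h_w\|$, or zero if $\Pi h_w=0$. Then $\RSS_0-\RSS(w)=(\varphi_w^\top Y)^2$. As $\varphi_w=\varphi_{-w}$, we may assume $t(w)\le1/2$. Put $\tau=\ell^{-12}$. Call $w$ \textit{thin} if $t(w)\le\tau$, and \textit{thick} otherwise.

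Use coordinates in which $\nu$ is isotropic. Intersections $A$ of two halfspaces form a VC class, so $G(A)/n=\int_Azz^\top dP+O_P(n^{-1/2})$ uniformly over them \citep[Chapter~2]{vdVW}. By \eqref{eq:ball}, with probability tending to one, every affine function has at least a fraction $c$ of its sum of squares on every such $A$ with $\nu(A)\ge1/4$. Applying this to the affine fit $y-\Pi y$ shows that
\begin{equation}\label{eq:proj}
\|\Pi y\|\ge c\|y\|\quad\text{for all $y\in\R^n$ vanishing at the design points in such a set $A$.}
\end{equation}

Uniformly over thin $w$, we have $\tr G(H_w)/n=O_P(\tau^{1/2})$. So $\Delta^\top\psi_w=O_P(\ell^{-3})$ whenever $\max_i|\Delta_i|/|Z_i|=O_P(n^{-1/2})$. This applies to all unit vectors in the range of $\Id-\Pi$. Since $\|\eps-\Pi\eps\|=O_P(1)$, we obtain
\begin{equation}\label{eq:thin}
\sup_{w\text{ thin}}\big\{\|\varphi_w-\psi_w\|+|(\varphi_w-\psi_w)^\top\eps|+|\varphi_w^\top\Delta|\big\}=O_P(\ell^{-3}).
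\end{equation}

With probability tending to one, $\|h_w\|^2\ge cn\tau^3$ for all unit $w$ with $t(w)>\tau$, by \eqref{eq:ball}. Thus $\psi_w$ is $C\tau^{-3/2}$-Lipschitz on this set. By \eqref{eq:proj}, so is $\varphi_w$ on the thick unit vectors. Dudley's entropy bound gives
\begin{equation}\label{eq:thick}
\sup_{t(w)>\tau}|\psi_w^\top\eps|+\sup_{w\text{ thick}}|\varphi_w^\top\eps|=O_P(\sqrt{\log\ell}).
\end{equation}
As $\|\Delta\|=O_P(1)$, it follows that $\sup_w|\varphi_w^\top(\eps+\Delta)|=M_n+O_P(\ell^{-3})$. Also $\hat\sigma^2=1+O_P(n^{-1/2})$, so $T_n=M_n^2+o_P(1)$. The hazard rate of $\chi^2_p$ is at most $1/2$ for $p\ge2$, so $\Psi_n$ is $1$-Lipschitz. Theorem~\ref{thm:max} now gives both parts. The Gumbel form follows from $\bar F_p(t)\sim(t/2)^{p/2-1}e^{-t/2}/\Gamma(p/2)$.
\end{proof}

\subsection{Detection and coverage}
\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Part 1 follows from $T_n\ge n(\lambda+\varphi_{w_0}^\top\eps)^2/\|\eps\|^2$ and Theorem~\ref{thm:records}.

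For part 2, take $\eta$ small. By \eqref{eq:sel}, with probability as close to one as we wish, the number of selected cubes is at least a constant multiple of $N_n$. Discard the $\ell^{O(1)}$ cubes in cones with $t_j>\tau/2$. By \eqref{eq:far}, Tur\'an's theorem and \eqref{eq:thin}, there are $k\ge N_n^{1-C\varsigma}$ cube centers $v_1,\ldots,v_k$ whose vectors $\varphi_{v_i}$ have pairwise inner products $o(1/\ell)$. Here $\varsigma>0$ is arbitrary.

Each $\lambda\varphi_{v_i}$ is the mean vector of a broken plane of strength $\lambda=(\theta\log R_n)^{1/2}$. The likelihood ratio $L$ of their uniform mixture against mean zero is at least
$$L'=\frac1k\sum_i\exp(\lambda\varphi_{v_i}^\top Y-\lambda^2/2)\,\I(\varphi_{v_i}^\top Y\le\lambda+\ell^{1/4}).$$
Under mean zero and given $\bX$, we have $\E L'\to1$ and
$$\E L'^2\le e^{o(1)}+k^{-1}\exp(\lambda^2/2+\lambda\ell^{1/4})\to1,$$
provided $C\varsigma<1-\theta/2$. Hence $\E|L-1|\to0$, so the average power is at most $\alpha+o(1)$.
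\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
We may assume that $t_0=t(w_0)\le1/2$ and $|w_0|_{w_0}=1$. Then $m=nt_0\to\infty$. Use $w_0$-coordinates and write $H_0=H_{w_0}$. We work on the event, of probability tending to one, that \eqref{eq:proj} holds and
\begin{equation}\label{eq:gram}
cm\,\Id\preceq G(I_{w_0})\preceq G(U_{w_0})\preceq Cm\,\Id.
\end{equation}
Define $\Lambda v=(v^\top Z_i\,\I(X_i\in H_0))_{i=1}^n$. By \eqref{eq:proj} and \eqref{eq:gram}, $\|\Pi\Lambda v\|$ is comparable to $\sqrt m|v|$. So the range $\mathcal E$ of $\Pi\Lambda$ has dimension $p$. It contains $e=\varphi_{w_0}$, and $\Pi Y=\lambda e+\Pi\eps$.

Let $P_{\mathcal E}$ be the projection onto $\mathcal E$. Obtain $\eps'$ from $\eps$ by replacing the component $P_{\mathcal E}\eps$ with an independent copy. Put
$$\zeta=e^\top Y,\quad\chi=\|P_{\mathcal E}\eps\|^2-(e^\top\eps)^2,\quad S=\sup_w|\varphi_w^\top Y|,\quad S'=\sup_w|\varphi_w^\top\eps'|.$$
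Given $\bX$, the variables $\zeta,\chi,S'$ are independent, $\chi$ is $\chi^2_d$, and $S'$ has the null law of $S$. We shall prove that
\begin{equation}\label{eq:key}
S^2=\max(\zeta^2+\chi,\ S'^2)+o_P(1).
\end{equation}
Call $w$ \textit{linked} if $\|P_{\mathcal E}\varphi_w\|>\ell^{-2}$. Let $S_1$ and $S_2$ be the suprema of $|\varphi_w^\top Y|$ over the linked and the other $w$, respectively.

\textbf{Step 1: the noise over linked $w$ is small.} We claim that
\begin{equation}\label{eq:linked}
\sup_{w\text{ linked}}\big\{|\varphi_w^\top\eps|+|\varphi_w^\top\eps'|\big\}=O_P(\sqrt{\log\ell}).
\end{equation}
By \eqref{eq:thick}, only thin $w$ need attention. A unit vector of $\mathcal E$ equals $\Pi y$ with $y=\Lambda v$ and $|v|\le C/\sqrt m$. By \eqref{eq:thin}, $\varphi_w^\top\Pi y=\psi_w^\top y+O_P(\ell^{-3})$. Let $\rho=\ell^{-A}$ for a large constant $A$.

If $\nu(H_w\cap H_0)\le\rho t_0$, Lemma~\ref{lem:wet} gives
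$$(\psi_w^\top y)^2\le Cm^{-1}\tr G\big(H_0\cap W(\nu_{w_0},\rho)\big)=O_P(\rho^c).$$
If $t(w)\ge t_0/\rho$, then $w$ lies in a cone with $m_j\ge m/(2\rho)$. There are at most $e^\ell$ such cones. For $A>20$, \eqref{eq:conc} shows that with probability tending to one they all satisfy $G(I_j)\succeq cm_j\Id$ and $\sum_{X_i\in U_j}|Z_i|^4\le Cm_j$, each in its own coordinates. Then $\sum_i\psi_{w,i}^4\le C\rho/m$. As $H_0$ contains at most $Cm$ points, the Cauchy--Schwarz inequality gives $(\psi_w^\top y)^2\le C\rho^{1/2}$.

For large $A$, with probability tending to one, no thin $w$ of either kind is linked. Every other thin $w$ lies in a cone that is $\rho^2$-close to $w_0$. There are $\ell^{O(1)}$ of these, so \eqref{eq:few} and \eqref{eq:thin} prove \eqref{eq:linked}.

In particular, linked $w$ do not affect $S'=(\sqrt2+o_P(1))\sqrt\ell$. Since $\Pi Y-\Pi\eps'$ lies in $\mathcal E$,
\begin{equation}\label{eq:S2}
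|S_2-S'|\le\ell^{-2}\{|\lambda|+O_P(1)\}.
\end{equation}

\textbf{Step 2: on $\{|\lambda|\ge\sqrt\ell\}$ we have $S_1^2=\zeta^2+\chi+o_P(1)$.} Let $s=\ell^{-1/8}$. As $S_1\ge|\zeta|$, we need only consider linked $w$ with $|\varphi_w^\top Y|\ge|\zeta|$. For these, \eqref{eq:linked} gives $1-|\varphi_w^\top e|=O_P(\sqrt{\log\ell}/|\lambda|)$. So the fitted vector $(\varphi_w^\top Y)\varphi_w$ is within $o_P(s|\lambda|)$ of $\lambda e=b\Pi h_{w_0}$.

Write the fitted vector as $\pm b\Pi h_v$, with $v$ a multiple of $w$. Replacing $v$ by $-v$ if necessary, we have $\nu(H_v^c\cap H_0^c)\ge1/4$. Then \eqref{eq:proj} gives $\|\pm h_v-h_{w_0}\|=o_P(s\sqrt m)$. The sign is positive, because both vectors are nonnegative and $\|h_{w_0}\|\ge c\sqrt m$. By monotonicity along the segment from $w_0$ to $v$ and by \eqref{eq:gram},
$$\|h_v-h_{w_0}\|\ge c\sqrt m\min(|v-w_0|,\delta).$$
Thus $|v-w_0|\le s$ with probability tending to one. Conversely, every $v$ in this ball is linked for large $n$. Hence
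$$S_1^2=\|\Pi Y\|^2-\inf_{|v-w_0|\le s}\|\Pi Y-b\Pi h_v\|^2.$$

Parametrize the ball by $x=b\Pi\Lambda(v-w_0)\in\mathcal E$. The range of $x$ contains a ball about zero of radius $cs|\lambda|\to\infty$. We have $b\Pi(h_v-h_{w_0})=x+\Pi r(x)$, where $r(x)=b(h_v-\Lambda v)$ and $r(0)=0$. The $i$th coordinate of $r$ is Lipschitz in $x$ with constant
$$L_i=Cm^{-1/2}|Z_i|\,\I(|w_0^\top Z_i|\le s|Z_i|),$$
and $\sum_iL_i^2=O_P(s)$ by \eqref{eq:slab}. Symmetrization and Dudley's bound give
$$\E\Big[\sup_{\|x\|\le R}|\eps^\top r(x)|\ \Big|\ \bX\Big]\le CR\Big(\sum_iL_i^2\Big)^{1/2}.$$
Summing over dyadic $R$ and using $\|\eps-\Pi\eps\|=O_P(1)$, we get $|\eps^\top\Pi r(x)|\le o_P(1)(1+\|x\|^2)$ uniformly in $x$. Therefore
\begin{align*}
S_1^2&=\lambda^2+2\lambda e^\top\eps+\sup_x\big\{2\eps^\top x-\|x\|^2+o_P(1)(1+\|x\|^2)\big\}\\
&=\lambda^2+2\lambda e^\top\eps+\|P_{\mathcal E}\eps\|^2+o_P(1)=\zeta^2+\chi+o_P(1).
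\end{align*}

\textbf{Step 3: conclusion.} If $|\lambda|<\sqrt\ell$, both $S_1^2$ and $\zeta^2+\chi$ are at most $(1+o_P(1))\ell$, while $S_2^2=S'^2+o_P(1)$ by \eqref{eq:S2}. If $\sqrt\ell\le|\lambda|\le2\sqrt\ell$, use Step 2 and \eqref{eq:S2}. If $|\lambda|>2\sqrt\ell$, both $S_2$ and $S'$ are below $|\zeta|$ with probability tending to one, and Step 2 applies. This proves \eqref{eq:key} in all cases.

Given $(\bX,\zeta)$, the maximum in \eqref{eq:key} has distribution function $F_d(t-\zeta^2)\Psi_n(t)+o_P(1)$, uniformly in $t$. This follows from independence and the proof of Theorem~\ref{thm:null}. The functions $t\mapsto F_d(t-\zeta^2)\Psi_n(t)$ are equicontinuous distribution functions. So $F_d(S^2-\zeta^2)\Psi_n(S^2)$ is asymptotically uniform.

Finally, $S^2-\zeta^2=O_P(\ell)$, so $\hat\sigma^2=1+O_P(n^{-1/2})$ and $D_n(w_0)=S^2-\zeta^2+o_P(1)$. If $S\le\log n$, then $T_n=S^2+o_P(1)$. Otherwise $\Psi_n(T_n)$ and $\Psi_n(S^2)$ are both $1-o_P(1)$.
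\end{proof}

For $\lambda=O_P(1)$, \eqref{eq:key} gives $D_n(w_0)=(2+o_P(1))\ell\to\infty$. This is the claim of Example~\ref{ex:wilks}.

\subsection{The trimmed procedure}
\begin{proof}[Proof of Theorem~\ref{thm:trim}]
\textbf{Normal errors.} Let $s_n=n^{\beta-1}$. By the relative deviation inequality for VC classes, the empirical mass of $H_v$ is $P(H_v)+o_P(P(H_v)+s_n)$, uniformly in $v$. So only the $N'=N(cs_n)$ cones with $t_j\ge cs_n$ contain admissible parameters, and those with $Cs_n\le t_j\le1/4$ are entirely admissible. By Lemma~\ref{lem:count}, the latter cones number at least $cN'-C$. As in Theorem~\ref{thm:records}, the trimmed angle satisfies $\log(V_n/N')=O_P(1)$, and $N'\to\infty$. The boundedly many cones with $t_j>1/4$ are negligible.

We bound the number of cubes in any other cone that contain both admissible and inadmissible parameters. On such a cube, $|P(H_v)-s_n|\le C\eta t_j$ by \eqref{eq:slab}. For $v\in K_j$ of norm comparable to one, the density of $v^\top z$ under $\nu$ is log-concave, and it is at least $ct_j$ somewhere on $(0,\infty)$. A log-concave density is a concave function of its tail probability. Since $t(v)\le1/2$, the density at zero is also at least $ct_j$. Raising the intercept of $v$ thus increases $P(H_v)$ at rate at least $ct_j$. By Fubini's theorem there are at most $C\eta^{1-d}$ such cubes in $K_j$.

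These cubes can be treated like the active cubes that are not inner. The preceding proofs then apply over the admissible parameters, with $N'$ in place of $N_n$. In Step 2, the ball about $w_0$ is admissible because $k_n=2n^\beta$.

\textbf{General errors.} We use Lindeberg's method with the entropy smoothing of the maximum, as in \citet{Chatterjee}. By Lemma~\ref{lem:local} and \eqref{eq:conc}, with probability tending to one all $N'$ cones satisfy $G(I_j)\succeq cm_j\Id$ and $\max_{X_i\in U_j}|Z_i|\le C\log n$. Unit vectors in the range of $\Id-\Pi$ have entries at most $Cn^{-1/2}\log n$. With \eqref{eq:proj}, all admissible $\varphi_w$ therefore have entries at most $Cn^{-\beta/2}\log n$. The same holds for unit vectors of $\mathcal E$. The $\varphi_w$ lie in $O(n^d)$ subspaces of dimension at most $p$, so they contain a $1/n$-net of size $n^C$.

Suppose $|\lambda|\le\log n$. Replace $S$ by $\mu\log\sum\exp(\pm\varphi_w^\top Y/\mu)$, where the sum is over the net and both signs, and $\mu=n^{-\varsigma}$ with $0<\varsigma<\beta/2-1/3$. The error is $O_P(\mu\log n)$. Let $f$ be a bounded function of this quantity and of $\zeta$, whose derivatives of order $k\le3$ are $O(\mu^{-k})$. Its third derivative with respect to any $\eps_i$ is $O(\mu^{-3}n^{-3\beta/2}\log^3n)$. Exchanging the errors for normal ones, one at a time, changes $\E[f\mid\bX]$ by
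$$O(\mu^{-3}n^{1-3\beta/2}\log^3n)=o(1).$$
In the normal case $S$ and $\zeta$ are $O_P(\log n)$. On this range, moving them by $\mu\log^2n$ changes $\Psi_n(S^2)$ and $F_d(S^2-\zeta^2)$ by $o(1)$. So both limit laws carry over. The same exchange, applied to the thick $w$ alone, preserves their bound in \eqref{eq:thick}. This gives part 2 of Theorem~\ref{thm:null}, since the bounds on $\varphi_w^\top\Delta$ do not involve the error law.

Suppose $|\lambda|>\log n$. The null case gives $\sup_w|\varphi_w^\top\eps|=O_P(\sqrt{\log n})$ over all admissible $w$. This bound can replace \eqref{eq:linked} in Step 2, whose remaining arguments use only second moments of the errors. Hence $S^2=\zeta^2+\chi+o_P(1)$. By the central limit theorem $\chi$ converges to $\chi^2_d$, while $\Psi_n(S^2)\to1$.

In both cases $\hat\sigma^2=1+O_P(n^{-1/3})$, by the Marcinkiewicz--Zygmund law. This suffices to pass to $T_n$ and $D_n(w_0)$ as before.
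\end{proof}

\end{document}
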